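# Optimal Cooperation with Random Weights: The Conjectured Exponents of the Large-q Potts Model Are Incompatible

Claude

*Autonomous unpublished manuscript*

**Summary.** When the number $q$ of states tends to infinity, the random-bond Potts model reduces to Optimal Cooperation, that is, to minimizing a graphic submodular function with random weights. Solving this problem on large square grids, Anglès d'Auriac and Iglói conjectured the exact critical exponents $\beta=(3-\sqrt5)/4$ and $\nu=1$. We disprove this conjecture: $\nu=1$ is incompatible with every positive value of $\beta$. We assume independent weights whose law is non-degenerate and self-dual at the transition, with a distribution function that is Lipschitz in the control parameter. This covers the temperature for bounded densities and the concentration for two-valued weights.

More generally, power-law decay of the magnetization forces the Harris inequality $\nu\ge1$ to be strict. This holds for $q=\infty$, and for every finite $q$ that is large in terms of a lower bound on the decay exponent. For $q=\infty$ we also prove, without assuming any decay, that the crossing probability of a free box of size $M$ has no non-constant scaling limit in a window of width $1/M$.

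## 1 Introduction

We follow Preissmann and Sebő (2009) for submodular functions and Grimmett (2006) for percolation. Let $G=(V,E)$ be a finite graph with edge weights $w$. For $\omega\subseteq E$, let $c(\omega)$ be the number of components of $(V,\omega)$. *Optimal Cooperation* asks to maximize the supermodular function

$$f(\omega)=c(\omega)+\sum_{e\in\omega}w(e).\tag{OC}$$

For $1<q<\infty$, let $\phi_w$ be the probability measure on subsets of $E$ proportional to $q^{f(\omega)}$. This is the random-cluster form of the Potts model with couplings $\log(1+q^{w(e)})$. For $q=\infty$, let $\phi_w$ be its limit, the uniform measure on the optimal solutions of (OC). The edges of $\omega$ are *open* and the others are *closed*. A weight $+\infty$ or $-\infty$ forces an edge to be open or closed.

We work on $\mathbb Z^2$ with the maximum norm. Put $\Lambda_n=[-n,n]^2\cap\mathbb Z^2$, and let $B_n$ be the set of edges induced by $\Lambda_n$. Their translates by $y$ are $\Lambda_n(y)$ and $B_n(y)$. The event $H(a,b)$ says that an open path crosses $[-a,a]\times[-b,b]$ from left to right. For a finite edge set $D$, the *free* measure $\phi^0_{D,w}$ has all edges outside $D$ closed, and the *wired* measure $\phi^1_{D,w}$ has them open.

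We use four standard facts (Grimmett 2006, Chapters 2–4 and 6). They extend to $q=\infty$ by taking the limit.

- **(i)** Under $\phi_w$, increasing events are positively correlated.
- **(ii)** The probability of an increasing event is non-decreasing in each weight, infinite values included.
- **(iii)** Conditioning on the states of some edges amounts to giving them weights $\pm\infty$.
- **(iv)** The duals of the closed edges have law $\phi_{1-w}$ on the dual lattice.

Facts (i) and (ii) use only the supermodularity of $f$.

Now let the weights be independent with a common law $\rho$, and let $\rho^*$ be the law of $1-w(e)$. Averaging over the weights gives measures $P^0_D$ and $P^1_D$. Their monotone limits $P^0\le P^1$, as $D$ exhausts the lattice, are invariant under its symmetries. All these measures are positively associated, by (i), (ii) and the positive association of product measures.

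A family $(\rho_t)_{|t|\le t_0}$ of laws on $\mathbb R$ is called *regular* if:

- **(R1)** $\rho_0^*=\rho_0$, and $\rho_0$ is not the point mass at $1/2$;
- **(R2)** $|\rho_t(I)-\rho_s(I)|\le C_0|t-s|$ for all half-lines $I$ and some constant $C_0$;
- **(R3)** $\rho_t$ is stochastically non-decreasing in $t$.

One example is $w=(1+t)W$, where $W$ has a bounded density on $[0,1]$, symmetric about $1/2$, such as the uniform one. For $q=\infty$ the factor $1+t$ is the rescaled inverse temperature. Another example takes the two values $1/2\pm a$ with probabilities $1/2\pm t$. If $(\rho_t)$ is regular, so is the *dual family* $(\rho^*_{-t})$.

For the law $\rho_t$, put

$$\pi_t(n)=P^1_{B_n}(0\leftrightarrow\partial\Lambda_n),\qquad m(t)=\lim_{n\to\infty}\pi_t(n).$$

These are the magnetization at the centre of a box and the spontaneous magnetization. For $t<0$, the *correlation length* is defined by

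$$\frac1{\xi(t)}=\inf_{v\ne0}\frac{-\log P^0(0\leftrightarrow v)}{\|v\|}.$$

By positive association, this is the usual decay rate of the correlations. For $t>0$ we use the same formula with the law $\rho_t^*$, which measures dual connections under $P^1$. The exponents are

$$x=\limsup_{n\to\infty}\frac{-\log\pi_0(n)}{\log n},\qquad
\beta=\limsup_{t\downarrow0}\frac{\log m(t)}{\log t},\qquad
\nu_\pm=\limsup_{t\to0^\pm}\frac{\log\xi(t)}{\log(1/|t|)}.$$

We do not assume that the limits exist. The conjecture of Anglès d'Auriac and Iglói (2003), developed by Mercaldo et al. (2004), includes the assertion that for $q=\infty$, whatever the form of the disorder,

$$x=\beta=\frac{3-\sqrt5}{4},\qquad \nu_-=\nu_+=1.\tag{AI}$$

Let us review what is known about these exponents.

1. The reduction to (OC) is due to Juhász et al. (2001). The algorithm of Anglès d'Auriac et al. (2002) and Preissmann and Sebő (2009) made exact computations on large grids possible. They supplied the numerical evidence for (AI).
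2. The values in (AI) were obtained from a proposed analogy with the random transverse-field Ising chain (Fisher 1995).
3. Aizenman and Wehr (1990) proved that disorder rounds first-order transitions in two dimensions. Their theorem gives no exponents.
4. Harris (1974) predicted $\nu\ge2/d$ in dimension $d$, and Chayes et al. (1986) proved it for a finite-size correlation length. Thus (AI) asserts equality in this bound. Numerical estimates for finite $q$ are also close to equality (Cardy and Jacobsen 1997).
5. For Bernoulli percolation the inequality is strict, because crossing events are weakly correlated with the number of open edges (Benjamini et al. 1999; Schramm and Steif 2010). These proofs use the fact that the state of an edge can be read by itself. In (OC) it may depend on all the weights.

We prove three statements, for every regular family.

- For $q=\infty$, $x>0$ implies $\nu_\pm>1$, and $\beta>0$ implies $\nu_+>1$. Hence **(AI) is false** (Corollary 3.4).
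- For every $x_0>0$ there are $q_0$ and $\kappa>0$ such that $q\ge q_0$ and $x>x_0$ imply $\nu_\pm\ge1/(1-\kappa)$ (Theorem 3.3).
- For $q=\infty$, the crossing probability of $B_M$ under the free measure has no non-constant limit as a function of $tM$ (Theorem 3.5).

We do not prove that $x$ or $\beta$ is positive. Their positivity is part of (AI), so the disproof is unconditional.

Section 2 shows that, when crossings have non-negligible probability at many scales, they change slowly with $t$. Section 3 applies this to the exponents.

## 2 Solution

The first subsection constructs *shields*: rings of edges whose weights hide the enclosed weights from the rest of the lattice. The second bounds the effect of changing the law. The third shows that each scale carrying shields reduces this bound by a constant factor, and the last comments on the method.

Throughout, $(\rho_t)$ is a regular family and $\varepsilon\in(0,1)$ is fixed. The letter $C$ denotes constants that may depend on $q$, $\varepsilon$ and the family, but not on the scales. We put

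$$p(n)=P^0_{B_{200n}}\big(H(n,4n)\big)\quad\text{for the law }\rho_0 .$$

### 2.1 Shields

We need the following theorem of Köhler-Schindler and Tassion (2023). There is an increasing homeomorphism $\psi$ of $[0,1]$ such that

$$Q\big(H(4n,n)\big)\ge\psi\big(Q(H(n,4n))\big)\tag{RSW}$$

for all $n\ge1$ and all positively associated measures $Q$ on edge sets of $\mathbb Z^2$ that are invariant under the lattice symmetries.

**Lemma 2.1.** *There are $c_0>0$ and a power of two $K\ge8$, depending only on $\varepsilon$, such that $p(n)\ge\varepsilon$ implies $P^0_{B_{Kn}}(H(4n,n))\ge2c_0$ for the law $\rho_0$.*

*Proof.* Select each horizontal or vertical line of the dual lattice independently with probability $1/(2n)$. Give weight $-\infty$ to the edges crossing a selected line. The lattice splits into finite rectangles, and we sample $\phi_w$ independently in each. The resulting averaged measure $Q$ is invariant. It is positively associated, since the weights are monotone functions of independent variables.

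With probability at least $2^{-800}$, no selected line meets $[-200n,200n]^2$. Hence $Q(H(n,4n))\ge2^{-800}\varepsilon$ by (ii), and (RSW) gives

$$Q(H(4n,n))\ge3c_0:=\psi(2^{-800}\varepsilon).$$

With probability at least $1-4e^{-(K-4)/2}$, there is a selected line on each of the four sides of the origin, at distance between $4n$ and $Kn$. On this event the crossing has conditional probability at most $P^0_{B_{Kn}}(H(4n,n))$. Choose $K$ with $4e^{-(K-4)/2}\le c_0$. □

Call $n$ *balanced* for a law $\rho$ if $P^0_{B_{Kn}}(H(4n,n))\ge c_0$ both for $\rho$ and for $\rho^*$. Put

$$\delta=\tfrac12c_0^{160K},\qquad \eta=\frac1{q\delta},$$

so that $\eta=0$ for $q=\infty$.

Given $n$ and a vertex $y$, let $N=4Kn$ and consider the ring $A(y)=B_{3N}(y)\setminus B_{2N}(y)$. Let $\mathcal C$ be the event that an open circuit of $A(y)$ surrounds $y$. Let $\mathcal C^*$ be the event that the duals of the closed edges of $A(y)$ contain a circuit surrounding $y$. The two kinds of *shields* are

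$$S^+(y)=\{w:\phi^0_{A(y),w}(\mathcal C)\ge1-\eta\},\qquad
S^-(y)=\{w:\phi^1_{A(y),w}(\mathcal C^*)\ge1-\eta\}.$$

They depend only on the weights in $A(y)$. The first event is increasing and the second is decreasing.

The next lemma is where the size of $q$ matters: a circuit around the ring earns an extra unit in (OC).

**Lemma 2.2.** *If $n$ is balanced, then $S^+(y)$ and $S^-(y)$ each have probability at least $\delta$.*

*Proof.* Take $y=0$ and $A=A(0)$, with vertex set $V$. Associate with each edge of $A$ its incidence vector over $GF(2)$, with one extra coordinate. This coordinate is $1$ if the edge crosses the horizontal ray going right from $(\frac12,\frac12)$, and $0$ otherwise.

A circuit of $A$ surrounds the origin exactly when it crosses this ray an odd number of times. The vectors of $\omega$ therefore have rank $|V|-c(\omega)+\mathbf 1_{\mathcal C}(\omega)$. Linear rank is submodular, so

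$$\tilde f=f-\mathbf 1_{\mathcal C}$$

is supermodular. The measure $\tilde\phi_w$ defined by $\tilde f$ on subsets of $A$ thus satisfies (i) and (ii).

Place $80K$ points $z$ at spacing $n$ along $\partial\Lambda_{5N/2}$. Centre at each of them a horizontal and a vertical rectangle of size $8n\times2n$. If all these rectangles are crossed in the long direction, then $\mathcal C$ occurs.

Each box $B_{Kn}(z)$ lies in $A$, and $\tilde f=f$ on its subsets. By (ii), $\tilde\phi_w$ dominates $\phi^0_{B_{Kn}(z),w}$. Positive association now gives

$$\mathbb E\,\tilde\phi_w(\mathcal C)\ge c_0^{160K}=2\delta .$$

Hence $\tilde\phi_w(\mathcal C)\ge\delta$ with probability at least $\delta$. For such $w$ and finite $q$,

$$\frac{\phi^0_{A,w}(\mathcal C^c)}{\phi^0_{A,w}(\mathcal C)}
=\frac{\tilde\phi_w(\mathcal C^c)}{q\,\tilde\phi_w(\mathcal C)}\le\eta .$$

For $q=\infty$, some maximizer of $\tilde f$ belongs to $\mathcal C$, and so every maximizer of $f$ does.

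The statement for $S^-$ follows from the same argument on the dual lattice, using (iv) and the law $\rho^*$. □

From now on fix $a,b\le M$ and consider the function of the weights

$$F(w)=\phi^0_{B_M,w}\big(H(a,b)\big).$$

Let $T$ be the union of the boundaries of $[-a,a]\times[-b,b]$ and $[-M,M]^2$. For $B\subseteq B_M$, let $F^{B,+}$ and $F^{B,-}$ be the values of $F$ when the weights in $B$ are replaced by $+\infty$ and $-\infty$. Put

$$\Delta_B=F^{B,+}-F^{B,-}.$$

This quantity is non-negative, increases with $B$, and does not depend on the weights in $B$.

**Lemma 2.3.** *Suppose that $y\in\Lambda_M$ is at distance more than $3N+1$ from $T$. Then, for $w\in S^+(y)\cup S^-(y)$,*

$$\Delta_{B_{2N}(y)}\le\eta\,\Delta_{B_{3N}(y)} .$$

*Proof.* Write $B=B_{2N}(y)$ and $B'=B_{3N}(y)$. Suppose that $w\in S^+(y)$, and let $\phi$ be the free measure on $B_M$ with the edges of $B$ forced closed. By (ii), $\phi(\mathcal C)\ge1-\eta$.

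On $\mathcal C$, condition on the innermost open circuit $\gamma$ of $A(y)$ surrounding $y$, and on the edges inside it. This reveals no edge outside $\gamma$. Opening all edges inside $\gamma$ changes neither the law outside nor the event $H(a,b)$, because a crossing can be rerouted along $\gamma$. By (ii) and (iii), the conditional probability of $H(a,b)$ is therefore at least $F^{B,+}$.

On $\mathcal C^c$, condition on all edges of $B'$. The conditional probability is then at least $F^{B',-}$. Thus

$$F^{B,-}\ge\phi(\mathcal C)F^{B,+}+\big(1-\phi(\mathcal C)\big)F^{B',-},$$

which gives $\Delta_B\le\eta\,(F^{B,+}-F^{B',-})\le\eta\,\Delta_{B'}$.

For $w\in S^-(y)$, force $B$ open and condition on the innermost dual circuit and its interior. No crossing enters this circuit, so the conditional probability is at most $F^{B,-}$. On the complement of $\mathcal C^*$ it is at most $F^{B',+}$. The conclusion follows in the same way. □

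### 2.2 Changing the Law

We write $\mathbb E_t$ for expectation under $\rho_t$, and $\Delta_e$ for $\Delta_{\{e\}}$. The laws $\rho_t$ need not be mutually absolutely continuous, so we first express $\mathbb E_t\Delta_e$ through events of positive probability.

**Lemma 2.4.** *There are $k$ and $C$ with the following property for small $|t|$ and $M\ge k$. For each $e\in B_M$ there is a function $h_e$ of the weights such that*

$$\mathbb E_th_e=0,\qquad |h_e|\le C,\qquad \mathbb E_t\Delta_e\le\mathbb E_t[Fh_e].$$

*For either end $y$ of $e$, the function $h_e$ depends only on the weights in $B_k(y)$.*

*Proof.* By (R1) and (R2) there is $u>0$ such that, for small $|t|$, the events $w(e)\ge\frac12+u$ and $w(e)\le\frac12-u$ have probabilities bounded away from zero. It suffices to find local events $U^+,U^-$, also of probabilities bounded away from zero, and a constant $\theta>0$, such that

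$$\mathbb E_t[F\mid U^+]-\mathbb E_t[F\mid U^-]\ge\theta\,\mathbb E_t\Delta_e .\tag{1}$$

Indeed, we can then take

$$h_e=\theta^{-1}\big(\mathbf 1_{U^+}/\Pr(U^+)-\mathbf 1_{U^-}/\Pr(U^-)\big).$$

For finite $q$, let $U^\pm$ be the two events just mentioned. The odds that $e$ is open equal $sq^{w(e)}$, where $s\in[1/q,1]$ does not depend on $w(e)$. Hence

$$F=F^{e,-}+\Delta_e\,\frac{sq^{w(e)}}{1+sq^{w(e)}},$$

and (1) follows.

For $q=\infty$, fix $k>\max\{2,1/(2u)\}$ and a square of $k\times k$ vertices in $\Lambda_M$ containing $e$. Let $U^+$ be the event that all its edges have weight at least $\frac12+u$.

Consider the $2k$ spanning trees of this square that consist of one row and all vertical edges, or of one column and all horizontal edges. Every edge lies in $k+1$ of them. So a partition of the square into $j\ge2$ classes has at least $2k(j-1)/(k+1)$ edges between classes. On $U^+$ their total weight exceeds $j-1$.

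It follows that the only optimal solution on the square is its whole edge set. By (ii), $e$ is then surely open in $B_M$, so $F=F^{e,+}$ on $U^+$. Since $U^+$ is increasing, $\mathbb E_t[F\mid U^+]\ge\mathbb E_tF^{e,+}$.

Similarly, take a $k\times k$ dual square containing the dual of $e$. Let $U^-$ be the event that the edges of $B_M$ crossing its edges have weight at most $\frac12-u$. The edges outside $B_M$ are already closed. By (iv), $e$ is surely closed on $U^-$, and $\mathbb E_t[F\mid U^-]\le\mathbb E_tF^{e,-}$. This proves (1) with $\theta=1$. □

Each $h_e$ is independent of all but a bounded number of the others. Consequently, for every $U\subseteq B_M$,

$$\operatorname{Var}\sum_{e\in U}h_e\le C|U|.\tag{2}$$

**Lemma 2.5.** *The function $g(t)=\mathbb E_tF$ is Lipschitz. For $M\ge k$ and almost every small $t$,*

$$|g'(t)|\le C_0\sum_{e\in B_M}\mathbb E_t\Delta_e\le CM\,g(t)\sqrt{1+\log(1/g(t))}\le CM .$$

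*Proof.* Fix all weights but $w(e)$. The level sets of $F$ as a function of $w(e)$ are half-lines. By (R2), replacing the law $\rho_t$ of $w(e)$ by $\rho_s$ changes the expectation by at most $C_0|t-s|\Delta_e$. Changing the laws one edge at a time shows that $g$ is Lipschitz.

The same argument applies to $F^{e,\pm}$. So the expectations of $\Delta_e$ under the intermediate laws tend to $\mathbb E_t\Delta_e$ as $s\to t$. This proves the first inequality.

Let $h=\sum_eh_e$. Split the edges into a bounded number of classes within which the $h_e$ are independent. The inequalities of Hölder and Hoeffding give $\mathbb E_t\exp(zh)\le\exp(Cz^2M^2)$ for $z>0$. If $g>0$, Jensen's inequality and $F\le1$ give

$$\frac{\mathbb E_t[Fh]}{g}\le\frac1z\log\frac{\mathbb E_t[F\exp(zh)]}{g}\le CzM^2+\frac1z\log\frac1g .$$

Take $z=\sqrt{1+\log(1/g)}/M$ and apply Lemma 2.4. If $g=0$, then $\mathbb E_t[Fh]=0$, and the middle bound is read as zero. □

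The bound $|g'|\le CM$ is of the kind proved by Chayes et al. (1986), and corresponds to $\nu\ge1$. We now improve it by a power of $M$.

### 2.3 The Main Estimate

Fix a law for the weights. We use the orthogonal decomposition

$$F=\sum_{S\subseteq B_M}F_S$$

of Efron and Stein (1981). The term $F_S$ depends only on the weights in $S$, and the conditional expectation of $F$ given the weights in $B$ is

$$\mathbb E[F\mid B]=\sum_{S\subseteq B}F_S .$$

For each non-empty $S$, fix an end $v(S)$ of one of its edges.

Let $\ell>0$ be a cutoff. For integers $0\le r\le\ell/10$, define

$$X_r=\{y\in\Lambda_M:\operatorname{dist}(y,T)\ge\ell-2r\},$$

$$I_r(y)=\mathbb E\,\Delta_{B_r(y)},\qquad J(r)=\Big(\sum_{y\in X_r}I_r(y)^2\Big)^{1/2},$$

$$\mu(r)=\sum\big\{\mathbb EF_S^2:\ S\ne\emptyset,\ v(S)\in X_r,\ S\subseteq B_r(v(S))\big\}.$$

Thus $\mu(r)$ is the part of the variance of $F$ carried by sets of radius at most $r$, away from $T$. Both $J$ and $\mu$ are non-decreasing, and $\mu\le1$.

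**Lemma 2.6.** *Let $\lambda\ge1$ and $q\ge112\,\lambda\,\delta^{-3/2}$. Suppose that $n$ is balanced, that $N=4Kn\le\ell/80$, and that $J(4N)\le\lambda J(2N)$. Then*

$$\mu(8N)\ge(1+\delta/200)\,\mu(N/2).$$

*Proof.* Write $\mu_-=\mu(N/2)$ and $\mu_+=\mu(8N)$. For $y\in X_{2N}$ define

$$\alpha(y)^2=\operatorname{Var}\mathbb E[F\mid B_N(y)],\qquad
\sigma(y)^2=\operatorname{Var}\mathbb E[F\mid B_{3N}(y)].$$

Let $Y_y$ be the sum of the $F_S$ over the sets $S\subseteq B_N(y)\cup A(y)$ that meet both $B_N(y)$ and $A(y)$. Put $\tau(y)^2=\mathbb EY_y^2$.

Summing over $y\in X_{2N}$, we have

$$\sum\alpha(y)^2\ge N^2\mu_-,\qquad
\sum\sigma(y)^2\le49N^2\mu_+,\qquad
\sum\tau(y)^2\le49N^2(\mu_+-\mu_-).\tag{3}$$

Indeed, a set counted in $\mu_-$ lies in $B_N(y)$ for every $y$ within distance $N/2$ of $v(S)$, and these points belong to $X_{2N}$. A non-empty subset of $B_{3N}(y)$ is counted in $\mu_+$, and it arises for at most $(6N+1)^2\le49N^2$ points $y$. Finally, a set meeting both $B_N(y)$ and $A(y)$ has diameter greater than $N$, so it is not counted in $\mu_-$.

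We first use the shields to bound $J$. Write $B=B_{2N}(y)$. By Lemma 2.3, $F\ge F^{B,+}-\eta\Delta_{B_{3N}(y)}$ on $S^+(y)$. This event is increasing and independent of $\Delta_{B_{3N}(y)}$. Therefore

$$\mathbb E[F\mid S^+(y)]\ge\mathbb EF^{B,+}-\eta I_{3N}(y).$$

In the same way,

$$\mathbb E[F\mid S^-(y)]\le\mathbb EF^{B,-}+\eta I_{3N}(y).$$

By Lemma 2.2 and the Cauchy–Schwarz inequality, both conditional expectations are within $\delta^{-1/2}\sigma(y)$ of $\mathbb EF$. Hence

$$I_{2N}(y)\le2\delta^{-1/2}\sigma(y)+2\eta I_{3N}(y).$$

Take Euclidean norms over $y\in X_{2N}$ and use (3):

$$J(2N)\le14N\sqrt{\mu_+/\delta}+2\eta\lambda J(2N).$$

Our assumption on $q$ says that $\eta\lambda\le\sqrt\delta/112$. So $J(2N)\le28N\sqrt{\mu_+/\delta}$, and

$$\eta J(4N)\le\tfrac14N\sqrt{\mu_+}.\tag{4}$$

Next we use the fact that a shield hides $B_N(y)$. The decomposition of $F$ gives

$$\mathbb E[F\mid B_N(y)\cup A(y)]-\mathbb E[F\mid A(y)]
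=\big(\mathbb E[F\mid B_N(y)]-\mathbb EF\big)+Y_y .$$

Both terms on the left lie between $\mathbb E[F^{B,-}\mid A(y)]$ and $\mathbb E[F^{B,+}\mid A(y)]$. By Lemma 2.3, their difference has absolute value at most $\eta I_{3N}(y)$ on $S^+(y)$.

The term in parentheses is independent of $S^+(y)$. Multiplying by the indicator of this event and taking $L^2$ norms, we get

$$\alpha(y)\le\delta^{-1/2}\tau(y)+\eta I_{3N}(y).$$

Take Euclidean norms over $y$ once more. By (3) and (4),

$$\sqrt{\mu_-}\le7\sqrt{(\mu_+-\mu_-)/\delta}+\tfrac14\sqrt{\mu_+}.$$

If $\mu_+<(1+\delta/200)\mu_-$, the right-hand side is less than $0.8\sqrt{\mu_-}$, which is impossible. □

We can now combine the scales.

**Theorem 2.7.** *For every $\varepsilon\in(0,1)$ there are $q_0<\infty$ and $\kappa\in(0,\frac12]$ such that the following holds for all $q\in[q_0,\infty]$ and all regular families. Let $M$ be sufficiently large, and suppose that at least $\varepsilon\log_2M$ powers of two $n\le M$ satisfy $p(n)\ge\varepsilon$. Then, for all $a,b\le M$,*

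$$|\mathbb E_tF-\mathbb E_0F|\le CM^{-\kappa}\qquad\text{whenever }|t|\le M^{-1+\kappa}.$$

*Proof.* Put $i=\log_2M$ and

$$\ell=M^{1-\varepsilon/4},\qquad\lambda=2^{12/\varepsilon},\qquad q_0=112\,\lambda\,\delta^{-3/2},\qquad
\kappa=\frac{\varepsilon}{64}\log_2\Big(1+\frac\delta{200}\Big).$$

Note that $\kappa\le\varepsilon/16$. Fix $|t|\le M^{-1+\kappa}$ and use the law $\rho_t$. By Lemma 2.5 it suffices to prove

$$\sum_{e\in B_M}\mathbb E_t\Delta_e\le CM^{1-2\kappa}.\tag{5}$$

For large $M$, at least $\varepsilon i/2$ of the given powers of two satisfy $k\le n\le\ell/(320K)$. Each of these is balanced for $\rho_t$. Indeed, the crossing probability of Lemma 2.1 is at least $2c_0$ for $\rho_0$. By Lemma 2.5, applied to the family and to its dual, it changes by at most $C|t|Kn=o(1)$ on passing to $\rho_t$ or to $\rho_t^*$.

Let $U$ be the set of edges of $B_M$ with an end in $X_0$. There are at most $CM\ell$ other edges. By Lemma 2.4 and (2), they contribute at most

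$$C\sqrt{M\ell}=CM^{1-\varepsilon/8}\le CM^{1-2\kappa}$$

to (5).

If $J(1)<1/M$, the edges of $U$ contribute at most

$$4\sum_{y\in X_1}I_1(y)\le4(2M+1)J(1)\le12,$$

and we are done.

Otherwise $1/M\le J(r)\le2M+1$ for $1\le r\le\ell/10$. Since $J$ is non-decreasing, at most $3i/\log_2\lambda=\varepsilon i/4$ powers of two $r$ satisfy $J(2r)>\lambda J(r)$. So Lemma 2.6 applies to at least $\varepsilon i/4$ of our scales. Keeping every fourth one, we obtain at least $\varepsilon i/16$ intervals $[N/2,8N]$ with disjoint interiors, all lying above $2k$. Hence

$$\mu(2k)\le(1+\delta/200)^{-\varepsilon i/16}=M^{-4\kappa}.$$

For $e\in U$, the function $h_e$ has mean zero and depends only on $B_k(y)$ for some $y\in X_0$. It is thus orthogonal to every $F_S$ not counted in $\mu(2k)$. By Lemma 2.4, the Cauchy–Schwarz inequality and (2),

$$\sum_{e\in U}\mathbb E_t\Delta_e\le\mathbb E_t\Big[F\sum_{e\in U}h_e\Big]\le\sqrt{\mu(2k)}\cdot CM\le CM^{1-2\kappa}.$$

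This proves (5). □

### 2.4 Further Explanations

Lemma 2.6 says that $F$ cannot be close to a sum of contributions of small regions. Each contribution is switched off by a shield at a larger scale, and this interaction carries variance of its own. A small change of law acts, to first order, only through the contributions of small regions.

Using annuli to control an orthogonal expansion is an idea from the study of percolation; see in particular Garban et al. (2010). There a circuit is read directly from independent variables. Here the submodular function of Lemma 2.2 is needed to produce an event *of the weights* that almost forces a circuit.

Some restriction on $q$ is to be expected. The weakly disordered Ising model, $q=2$, is predicted to have $\nu=1$ with logarithmic corrections (Dotsenko and Dotsenko 1983).

The proof also uses independence in both directions of the lattice. It does not apply to layered disorder, which corresponds to the random transverse-field chain behind (AI).

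## 3 Applications

### 3.1 Magnetization and Crossings

To apply Theorem 2.7, we need many scales with $p(n)\ge\varepsilon$. We show that the magnetization cannot decay without them.

For $R\ge2r$, let $\mathcal E(r,R)$ be the event that an open circuit of $B_{2r}\setminus B_r$ surrounds the origin and is connected to $\partial\Lambda_R$.

**Lemma 3.1.** *For the law $\rho_t$,*

$$\pi_t(R)\ge\pi_t(2r)\,P^1_{B_R}\big(\mathcal E(r,R)\big).$$

*Proof.* On $\mathcal E(r,R)$, the outermost open circuit $\gamma$ of $B_{2r}\setminus B_r$ surrounding the origin is connected to $\partial\Lambda_R$. Condition on $\gamma$ and on the edges outside it. The measure inside is wired along $\gamma$, so it dominates $\phi^1_{B_{2r},w}$. Therefore

$$\phi^1_{B_R,w}(0\leftrightarrow\partial\Lambda_R)\ge\phi^1_{B_R,w}\big(\mathcal E(r,R)\big)\;\phi^1_{B_{2r},w}(0\leftrightarrow\partial\Lambda_{2r}).$$

Both factors are non-decreasing in $w$. Taking expectations gives the result. □

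**Lemma 3.2.** *There is an absolute constant $C_1\ge1$ such that, for all $i\ge5$,*

$$\log_2\frac1{\pi_0(2^i)}\le C+C_1\sum_{0\le j<i}p(2^j).$$

*Proof.* We use the law $\rho_0$. The event $\mathcal E(16n,64n)$ occurs if a suitable collection of at most $600$ rectangles of size $8n\times2n$ are crossed in the long direction. Take both orientations, with centres at spacing $n$ along $\partial\Lambda_{24n}$ and along the segment from $(0,0)$ to $(64n,0)$. We bound the probability of this event in two ways.

First, if the rectangle centred at $z$ is not crossed, then a dual path crosses it in the short direction. The measure $P^1_{B_{64n}}$ dominates $P^1_{B_{128n}(z)}$. By (iv), the dual of the latter is dominated by the free measure on a dual box of radius $200n$. The failure therefore has probability at most $p(n)$.

Second, $P^1_{B_{64n}}$ dominates $P^1$. If $H(n,4n)$ fails, there is a vertical dual crossing, and it contains a short-direction crossing of an $8n\times2n$ dual rectangle. The dual of $P^1$ is $P^0\le P^1$, so

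$$1-P^1(H(n,4n))\le P^1(H(n,4n)).$$

By (RSW), each of our rectangles is crossed with $P^1$-probability at least $\psi(1/2)$.

Positive association and Lemma 3.1 now give

$$\pi_0(64n)\ge\pi_0(32n)\max\big\{1-600\,p(n),\ \psi(1/2)^{600}\big\}\ge\pi_0(32n)\,2^{-C_1p(n)}$$

for a suitable absolute constant $C_1$. Finally $\pi_0(32)>0$, since edges are open with positive $P^1$-probability and are positively associated. Multiply the inequalities for $n=1,2,\dots,2^{i-6}$. □

### 3.2 The Correlation Length

**Theorem 3.3.** *For every $x_0>0$ there are $q_0<\infty$ and $\kappa>0$ such that, for all $q\in[q_0,\infty]$ and all regular families:*

*(a) if $x>x_0$, then $\nu_-\ge1/(1-\kappa)$ and $\nu_+\ge1/(1-\kappa)$;*

*(b) if $\beta>4x_0$, then $\nu_+\ge1/(1-\kappa)$.*

*Proof.* We may assume $x_0\le1$. Put $\varepsilon=x_0/(4C_1)$, and take $q_0$ and $\kappa$ from Theorem 2.7.

(a) Since $\pi_0$ is non-increasing, $\pi_0(2^i)\le2^{-x_0i}$ for infinitely many $i$. For large such $i$, Lemma 3.2 gives

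$$\sum_{j<i}p(2^j)\ge3\varepsilon i.$$

At least $2\varepsilon i$ of these terms are then at least $\varepsilon$. Let $n=2^j$ be the largest of the corresponding scales, and put $M=Kn$. Then $n\to\infty$ with $i$, and $M$ satisfies the hypothesis of Theorem 2.7 for large $i$.

Take $t=-M^{-1+\kappa}$. By Lemma 2.1 and Theorem 2.7, for the law $\rho_t$ we have

$$P^0(H(4n,n))\ge P^0_{B_M}(H(4n,n))\ge c_0 .$$

Centre a horizontal and a vertical $8n\times2n$ rectangle at each of the points $(0,0),(n,0),\dots,(sn,0)$. They are all crossed in the long direction with probability at least $c_0^{2s+2}$. In that case $\Lambda_{4n}$ is connected to its translate by $(sn,0)$. So some vertices $u,v$ with $\|u-v\|\ge(s-8)n$ satisfy

$$P^0(u\leftrightarrow v)\ge c_0^{2s+2}/(8n+1)^4 .$$

Letting $s\to\infty$, we obtain

$$\xi(t)\ge\frac n{2\log(1/c_0)}=\frac{|t|^{-1/(1-\kappa)}}{2K\log(1/c_0)} .$$

This proves the bound on $\nu_-$. The dual family has the same law at $t=0$, and hence the same $x$. Applying the result to it gives the bound on $\nu_+$.

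(b) Since $\kappa\le1/2$, we may assume $\nu_+\le2$. Then $\xi(t)\le t^{-3}$ for small $t>0$. Put $r=\lceil t^{-4}\rceil$ and use the law $\rho_t$.

If $\mathcal E(r,R)$ fails, then either a dual path crosses $B_{2r}\setminus B_r$, or a dual circuit surrounds $\Lambda_r$. In both cases a dual path joins two dual vertices $u,v$ with $\|u\|\ge r$ and $\|u-v\|\ge\|u\|/2$. By the definition of $\xi(t)$, this has $P^1$-probability at most

$$\sum_{\|u\|\ge r}\ \sum_{\|v-u\|\ge\|u\|/2}\exp\big(-t^3\|u-v\|\big),$$

which tends to zero with $t$. Thus $P^1_{B_R}(\mathcal E(r,R))\ge1/2$ for small $t$ and all $R\ge2r$.

Lemma 3.1 and (R3) give $m(t)\ge\frac12\pi_0(2r)$. It follows that $x\ge\beta/4>x_0$, and (a) applies. □

**Corollary 3.4.** *Let $q=\infty$. For every regular family, $x>0$ implies $\nu_->1$ and $\nu_+>1$, and $\beta>0$ implies $\nu_+>1$. In particular, (AI) holds for no regular family.*

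*Proof.* Apply Theorem 3.3 with $x_0$ small enough. The value $q=\infty$ is allowed for every $x_0$. □

### 3.3 Finite-Size Scaling

Numerical work usually measures $\nu$ by making the curves obtained for different sizes collapse onto one. Let $g_M(t)$ be the probability $P^0_{B_M}(H(M,M))$ for the law $\rho_t$. In this form, $\nu=1$ means that $g_M(s/M)$ converges to a non-constant function of $s$. We can exclude this with no hypothesis on the magnetization.

**Theorem 3.5.** *Let $q=\infty$ and let the family be regular. If $\liminf_Mg_M(s_0/M)>0$ for some real $s_0$, then there is $\kappa>0$ such that*

$$\sup_{|t|\le M^{-1+\kappa}}|g_M(t)-g_M(0)|\longrightarrow0 .$$

*Consequently, if $g_M(s/M)$ converges for every real $s$, its limit does not depend on $s$.*

*Proof.* By Lemma 2.5, near $t=0$ the function $\sqrt{1+\log(1/g_M(t))}$ has Lipschitz constant at most $CM$ on every interval where $g_M>0$. It is bounded at $t=s_0/M$, uniformly for large $M$. Hence it stays finite between $s_0/M$ and $0$, and is uniformly bounded at $0$.

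So there is $\varepsilon\in(0,1/2)$ with $g_n(0)\ge\varepsilon$ for all large $n$. By (ii), $p(n)\ge g_n(0)$. Theorem 2.7 therefore applies to all large $M$, with $a=b=M$.

For the last assertion, either the limit vanishes identically, or the first part applies. □

## 4 Conclusion

The values conjectured for the planar random-bond Potts model at $q=\infty$ cannot all be exact. For regular families, either the correlation length exponent exceeds $1$, or the magnetization vanishes more slowly than every power. The underlying estimate extends to large finite $q$.

Our $\kappa$ is extremely small, so the results are consistent with numerical estimates of $\nu$ close to $1$. They do not determine $\beta$ or the surface exponent, and they do not cover a change of temperature when the law has atoms. At $q=\infty$, any power-law upper bound on $\pi_0(n)$ would make the inequalities $\nu_\pm>1$ unconditional.
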